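# Tractable Problems Without Small Universal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Whenever the chase terminates, it returns a universal model of a database and a set of tuple-generating dependencies (tgds). The size of the smallest such model therefore limits all chase variants, strategies, and termination criteria at once. We show that this size can be superpolynomial for a tractable problem, whichever tgds are used to solve it. Every tgd set that distinguishes $\ell$-colourable graphs from graphs with an $(\ell+1)$-clique, for $\ell$ given in the database, needs universal models with $n^{\Omega(n^{1/4})}$ terms on some databases with $n$ facts. This promise problem is in PTime. If tgds may test database constants for inequality, a simple monotone counting query in PTime needs $n^{\Omega(\sqrt n)}$ terms. For plain tgds, we find homomorphism-closed queries without polynomial universal models in P/poly ∩ PSpace and in quasi-polynomial time. These results are unconditional. We also obtain such a query in PTime, under either of two unproven hypotheses: that semidefinite feasibility is in PTime, or that a time hierarchy with advice holds.

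## 1 Introduction

The *chase* is the main tool for reasoning with *tuple-generating dependencies* (tgds) in data exchange and ontology-based query answering [11, 13]. Its oblivious, semi-oblivious, standard, and core variants differ in how much redundancy they avoid, but each produces a *universal model* when it terminates.

Much is known about the queries that can be computed in this way. Tgds express all recursively enumerable queries that are closed under homomorphisms [27], and the decidable ones can be expressed with a terminating standard chase [4]. Hanisch and Krötzsch [16] give a decidable criterion, *saturation*, whose fragments reach every level of the exponential time and space hierarchies. They propose these fragments as candidates for capturing complexity classes, but only from PSpace upwards.

The case they leave aside is the one that matters most for databases: can tractable problems be solved by a chase of tractable size? Datalog misses homomorphism-closed PTime queries [8, 28], and the terminating semi-oblivious chase is no stronger [19, 30]. However, the standard chase can express PTime queries beyond Datalog [19], and a better strategy or the core chase may shrink its result further. A negative answer should therefore not depend on a particular procedure.

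This leads us to study the *smallest universal model*, for *arbitrary* tgds that solve a given problem. Familiar methods do not bound this quantity. Polynomial universal models merely place a query in coNP, which is no obstacle for a tractable problem. Monotone circuit lower bounds [26, 29] apply to Datalog, but we know no translation of small universal models into monotone circuits. Support arguments underlie the lower bounds for symmetric circuits [1, 9] and choiceless computation [3], a line of work that recently separated choiceless polynomial time with counting from PTime [24]. They require the symmetries of the input to act on the computed objects. This fails for universal models, which are canonical only up to isomorphism, much like the results of witnessed symmetric choice [20].

We overcome this problem for databases in which $m$ constants are fully interchangeable. We show that a small universal model for such a database can be *stretched* to a model with arbitrarily many interchangeable constants, without making any query of bounded width true. Tgds with small universal models are thus unable to tell a clique of $m$ vertices from any larger one. To the best of our knowledge, this gives the first superpolynomial lower bound for a tractable problem that holds for all tgd sets and all of their universal models.

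Our contributions are as follows:

- In Section 3, we show that a smallest universal model inherits the symmetry of its database in a weak sense. Using Babai's Unaffected Stabilizer Theorem [2], we can still assign useful supports to its nulls.
- In Section 4, we name the nulls so that all small sets of constants look alike. This replaces the missing group action and is our main technical step.
- In Section 5, we stretch the model and obtain a lower bound of $m^{\sqrt{m/w}/4}$ terms for tgds with at most $w$ variables each.
- In Section 6, we derive unconditional bounds for the tractable clique–colouring promise problem, for a monotone PTime query over databases with inequality, and for homomorphism-closed queries in P/poly ∩ PSpace and quasi-polynomial time. For homomorphism-closed queries in uniform PTime, our bound is conditional on either of two hypotheses.

All proofs are given in the appendix.

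## 2 Preliminaries

We follow the terminology of [16]. *Terms* are constants, nulls, or variables. An *interpretation* is a set of variable-free atoms, and a *database* is a finite interpretation without nulls. For an interpretation $\mathcal W$, we write $|\mathcal W|$ for the number of its *terms*. The positive integers are special constants, called *numbers*, and $[m]=\{1,\dots,m\}$.

**Rules.** A *tgd* is a formula $B[\vec x,\vec y]\to\exists\vec v.\,H[\vec y,\vec v]$, where $B$ and $H$ are conjunctions of null-free atoms and all of $\vec x,\vec y$ occur in $B$. A *Boolean conjunctive query* (BCQ) is an existentially closed conjunction of null-free atoms. Tgds and BCQs may contain constants other than numbers. A tgd set $\Sigma$ and a BCQ $q$ have *width* $w$ if $q$ and each tgd in $\Sigma$ have at most $w$ variables.

**Universal Models.** A *model* of $\Sigma$ and a database $\mathcal D$ is an interpretation that contains $\mathcal D$ and satisfies $\Sigma$. We write $\Sigma,\mathcal D\models q$ if all models satisfy $q$. A model is *universal* if it has a homomorphism that fixes all constants into every model. A universal model satisfies $q$ exactly if $\Sigma,\mathcal D\models q$.

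**Queries.** An *abstract query* $Q$ is an isomorphism-closed set of databases over a fixed schema. It is *homomorphism-closed* if $\mathcal D\in Q$ and $h(\mathcal D)\subseteq\mathcal D'$ imply $\mathcal D'\in Q$, for every map $h$ on constants. A pair $\Sigma,q$, which may use auxiliary predicates, *expresses* $Q$ if $\mathcal D\in Q$ is equivalent to $\Sigma,\mathcal D\models q$ for all $\mathcal D$ over the schema that share no constant with $\Sigma$ or $q$.

We say that $Q$ *needs $g(n)$ terms* if, for each such pair, there are infinitely many $n$ and databases with $n$ facts whose universal models all have at least $g(n)$ terms. Constants hidden in $\Omega$-notation may depend on the width.

**Permutation Groups.** $\mathrm{Sym}(A)$ and $\mathrm{Alt}(A)$ are the symmetric and alternating group on $A$, and $G_u$ is the stabiliser of $u$ in a group $G$. We use two known results.

**Fact 1** ([12, Theorem 5.2B]). *Let $m>8$ and $1\le r\le m/4$. Every subgroup of $\mathrm{Sym}([m])$ of index less than $\binom mr$ contains $\mathrm{Alt}([m]\setminus X)$ for some set $X$ with $|X|<r$.*

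**Fact 2** ([2, Theorem 1.3.1(a)]). *Let $G$ be a permutation group on a finite set $T$, and let $\varphi:G\to\mathrm{Sym}(A)$ be a homomorphism whose image contains $\mathrm{Alt}(A)$. Call $u\in T$* unaffected *if $\varphi(G_u)\supseteq\mathrm{Alt}(A)$. If $|A|>\max\{8,\,2+\log_2|T|\}$, then the pointwise stabiliser of all unaffected elements also has an image that contains $\mathrm{Alt}(A)$.*

Fact 2 relies on the classification of finite simple groups.

## 3 The Symmetric Core

We consider families of databases in which the numbers are interchangeable, while all other constants may be used freely.

**Definition 3.** A *pattern of width $w$* is a finite set $\Phi$ of atoms without nulls or numbers, such that each atom has at most $w$ variables and some atom has at least one. The database $\Phi[m]$ consists of all facts obtained from an atom of $\Phi$ by replacing its variables injectively with elements of $[m]$.

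**Example 4.** Let $\mathcal P_\ell=\{\mathit{start}(a_0),\mathit{end}(a_\ell)\}\cup\{\mathit{next}(a_{i-1},a_i)\mid i\in[\ell]\}$ and $\Phi_\ell=\mathcal P_\ell\cup\{\mathit{edge}(x,y)\}$. Then $\Phi_\ell[m]$ is a path of length $\ell$ next to a clique of $m$ vertices. The following tgds, with a constant $\emptyset$, enumerate cliques:

$$
\begin{aligned}
\mathit{edge}(x,y)&\to \mathit{edge}(y,x)\wedge\mathit{cand}(x,\emptyset)\\
\mathit{start}(i)&\to\mathit{size}(\emptyset,i)\\
\mathit{size}(S,i)\wedge\mathit{next}(i,j)\wedge\mathit{cand}(x,S)&\to\exists v.\,\mathit{add}(x,S,v)\wedge\mathit{size}(v,j)\\
\mathit{add}(x,S,T)\wedge\mathit{cand}(y,S)\wedge\mathit{edge}(x,y)&\to\mathit{cand}(y,T)
\end{aligned}
$$

Here $\mathit{cand}(y,S)$ says that $y$ is adjacent to all members of $S$. For $m\ge2$, the BCQ $\exists S,i,x.\,\mathit{size}(S,i)\wedge\mathit{end}(i)\wedge\mathit{cand}(x,S)$ is entailed over $\Phi_\ell[m]$ exactly if $m>\ell$. On $\Phi_m[m]$, the standard chase creates one null for each non-empty list of distinct vertices, so fewer than $3\cdot m!$ nulls.

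**Definition 5.** Let $\mathcal W$ be a finite interpretation whose numbers are exactly $1,\dots,m$. A *symmetry* of $\mathcal W$ is a permutation $\gamma$ of its terms that satisfies $\gamma(\mathcal W)=\mathcal W$, maps $[m]$ onto $[m]$, and fixes all other constants. $\mathcal W$ is *symmetric* if every permutation of $[m]$ extends to a symmetry.

**Lemma 6.** *Let $\Phi$ be a pattern of width $w\le m$. If $\Sigma$ and $\Phi[m]$ have a finite universal model, then every universal model with the least number of terms is symmetric.*

Lemma 6 rests on the well-known uniqueness of cores [14]. It does not say that $\mathrm{Sym}([m])$ acts on the model, and this can indeed fail.

**Example 7.** Consider the tgd

$$
\mathit{edge}(x,y)\to\exists v_1,\dots,v_4.\ \begin{aligned}[t]&r(v_1,v_2)\wedge r(v_2,v_3)\wedge r(v_3,v_4)\wedge r(v_4,v_1)\wedge{}\\&\mathit{of}(v_1,x)\wedge\mathit{of}(v_2,y)\wedge\mathit{of}(v_3,x)\wedge\mathit{of}(v_4,y).\end{aligned}
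$$

On a clique, the standard chase creates one directed 4-cycle for each unordered pair $\{i,j\}$, and the result is a core. Any symmetry that swaps $i$ and $j$ rotates their cycle by an odd number of steps. Hence no transposition extends to a symmetry of order two.

More intricate non-split extensions with small permutation representations are known [15], so we cannot assume any particular structure for the group of symmetries.

For the rest of this section and for Sections 4 and 5, we fix $w\ge1$ and $m\ge\max\{100,4w\}$, and put

$$c=\big\lfloor\sqrt{m/(4w)}\big\rfloor,\qquad k=wc .$$

Then $c\ge1$ and $(c+1)k\le 2wc^2\le m/2$. We also fix a symmetric interpretation $\mathcal W$ with numbers $[m]$ and $|\mathcal W|<\binom m{c+1}$, and write $\Gamma$ for its group of symmetries.

**Lemma 8.** *For each term $u$ of $\mathcal W$, there is a least set $\mathrm{supp}(u)\subseteq[m]$ of size at most $c$ such that every even permutation of $[m]\setminus\mathrm{supp}(u)$ extends to a symmetry that fixes $u$ and each number in $\mathrm{supp}(u)$. We have $\mathrm{supp}(\gamma u)=\gamma(\mathrm{supp}(u))$ for $\gamma\in\Gamma$. Each number $i$ has support $\{i\}$, and all other constants have empty support.*

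In Example 7, the nulls for $\{i,j\}$ have support $\{i,j\}$, yet a symmetry that fixes $i$ and $j$ may still move them. Lemma 8 only provides *some* symmetry that fixes a given term. Fact 2 lets us find one that works for many terms at once.

**Lemma 9.** *Let $Z\subseteq[m]$ with $|Z|\le m/2$, and let $B\subseteq[m]\setminus Z$ with $|B|\le k$. Every injection $B\to[m]\setminus Z$ extends to a symmetry that fixes all terms $u$ with $\mathrm{supp}(u)\subseteq Z$.*

## 4 Naming the Nulls

To stretch $\mathcal W$, we want to copy its nulls to new sets of numbers. We must then decide which null over one set corresponds to which null over another, and these decisions must agree on overlaps.

We make them for the numbers in $O=[k]$ only. Some of the remaining numbers serve as reference points:

$$\Omega_j=\{k+1,\dots,k+(c-j)k\}\qquad(0\le j\le c).$$

Thus $\Omega_0\supset\dots\supset\Omega_c=\emptyset$, each difference $\Omega_{j-1}\setminus\Omega_j$ has $k$ elements, and $|O\cup\Omega_0|\le m/2$.

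**Definition 10.** Let $0\le j\le c$. For $X\subseteq O$ with $|X|\le j$, the *fibre* $F_j(X)$ is the set of all terms $u$ with $X\subseteq\mathrm{supp}(u)\subseteq X\cup\Omega_j$. For $S\subseteq O$, let $T_j(S)$ be the union of all fibres $F_j(X)$ with $X\subseteq S$ and $|X|\le j$.

A *naming of level $j$* is a function $\lambda$ on $T_j(O)$ that is injective on each fibre. For $S,S'\subseteq O$, a *transport* from $S$ to $S'$ is a symmetry $\gamma$ such that

1. $\gamma$ fixes each element of $\Omega_j$,
2. $\gamma$ maps $S$ onto $S'$ in increasing order, and
3. $\lambda(\gamma u)=\lambda(u)$ for all $u\in T_j(S)$.

The naming is *coherent* if there is a transport between any two subsets of $O$ of equal size.

By Lemma 8, a transport maps $F_j(X)$ bijectively onto $F_j(\gamma X)$ for $X\subseteq S$. Transports can be composed, inverted, and restricted to subsets of $S$. A transport from $S$ to $S$ fixes $T_j(S)$ pointwise, so any two transports from $S$ to $S'$ agree on $T_j(S)$.

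**Example 11.** Suppose that each number $i$ has two nulls $n_i^0,n_i^1$, with facts $\mathit{of}(n_i^b,i)$ and $\mathit{same}(n_i^b,n_j^b)$ for all $i,j,b$. A symmetry flips either all superscripts or none. If we name $n_1^b$ and $n_2^b$ by $b$, but $n_3^b$ by $1-b$, then there is no transport from $\{1,2\}$ to $\{1,3\}$. Reference points prevent this. A transport of level $0$ must fix $n_\omega^0$ for $\omega\in\Omega_0$, so names that are copied along such transports are consistent.

**Lemma 12.** *For every $j\in\{0,\dots,c\}$, there is a coherent naming of level $j$.*

The proof names the fibres in the order of $|X|$. A transport for the previous level may disturb the new names over $X$, and we must repair this without disturbing any other fibre. To this end, we temporarily move $O\setminus X$ onto reference points. All other fibres then fall into the part that has already been named. Each level uses up $k$ reference points, which explains the square root in $c$.

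The idea of simplifying a symmetric structure by fixing extra points is borrowed from Nagpal's shift theorem for FI-modules [23] and from higher amalgamation over models in stability theory [10, 17]. We do not use those results, since we need arbitrary finite groups and an explicit bound on the number of points.

## 5 Stretching a Model

Fix a coherent naming of level $c$. As $\Omega_c=\emptyset$, the fibre $F(X):=F_c(X)$ holds the terms with support exactly $X$, and $T(S):=T_c(S)$ holds all terms with support in $S$. For a finite set $S$ of numbers, let $\mathrm{rk}_S:S\to[|S|]$ be the increasing bijection.

**Definition 13.** A *stretched term* is a pair $\langle X,u\rangle$, where $X$ is any set of at most $c$ numbers and $u\in F([|X|])$. It is *over* $S$ if $X\subseteq S$. We identify $\langle\{i\},1\rangle$ with the number $i$, and $\langle\emptyset,a\rangle$ with $a$ if $a$ is a constant. All other stretched terms are nulls.

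For $|S|\le k$ and $\langle X,u\rangle$ over $S$, let $\pi_S\langle X,u\rangle$ be the image of $u$ under a transport from $[|X|]$ to $\mathrm{rk}_S(X)$. The interpretation $\mathcal W^\infty$ consists of all atoms $\alpha$ such that, for some $S$ with $|S|\le k$, the terms of $\alpha$ are stretched terms over $S$ and $\pi_S(\alpha)\in\mathcal W$.

Coherence ensures that the choice of $S$ does not matter.

**Lemma 14.** *Let $|S|\le k$. Then $\pi_S$ is a bijection from the stretched terms over $S$ to $T([|S|])$. It agrees with $\mathrm{rk}_S$ on numbers and fixes all other constants. An atom $\alpha$ with terms over $S$ is in $\mathcal W^\infty$ if and only if $\pi_S(\alpha)\in\mathcal W$.*

**Lemma 15.** *Let $\Sigma,q$ and the pattern $\Phi$ have width $w$. If $\mathcal W$ is a model of $\Sigma$ and $\Phi[m]$, then $\mathcal W^\infty$ is a model of $\Sigma$ and $\Phi[M]$ for every $M$. If $\mathcal W\not\models q$, then $\mathcal W^\infty\not\models q$.*

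Together with Lemma 6, this yields our main result.

**Theorem 16.** *Let $\Sigma,q$ and the pattern $\Phi$ have width $w$, and let $m\ge\max\{100,4w\}$. Suppose that $\Sigma,\Phi[m]\not\models q$, but $\Sigma,\Phi[M]\models q$ for some $M$. Then every universal model of $\Sigma$ and $\Phi[m]$ has at least $m^{\sqrt{m/w}/4}$ terms.*

Only the width of $\Sigma$ enters the bound. The tgds may thus depend on $m$, and $\Phi$ may contain arbitrary auxiliary facts about constants other than numbers. Moreover, $q$ is not entailed on the hard database, so stopping the chase as soon as $q$ is derived does not help.

## 6 The Cost of Tractable Problems

Consider databases $\mathcal D$ over the predicates $\mathit{edge}$, $\mathit{next}$, $\mathit{start}$, and $\mathit{end}$. Let $G_{\mathcal D}$ be the undirected graph formed by the $\mathit{edge}$-facts. Let $\ell(\mathcal D)$ be the length of a shortest $\mathit{next}$-path from a $\mathit{start}$-element to an $\mathit{end}$-element, or $\infty$ if there is none.

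The *clique–colouring problem* concerns databases with finite $\ell(\mathcal D)$. It asks to accept if $G_{\mathcal D}$ has a clique with $\ell(\mathcal D)+1$ vertices, and to reject if $G_{\mathcal D}$ is $\ell(\mathcal D)$-colourable. Other inputs may be answered arbitrarily. The tgds of Example 4 solve it.

As in Tardos' separation of monotone and general circuits [29], tractability comes from Lovász' semidefinite relaxation [21]. The *vector chromatic number* $\chi_v(G)$ is the least $t>1$ for which the vertices can be mapped to unit vectors such that adjacent vertices have inner product at most $-1/(t-1)$. We put $\chi_v(G)=0$ if $G$ has no edge, and $\chi_v(G)=\infty$ if it has a loop.

The value $\chi_v(G)$ lies between the clique number and the chromatic number. For $n$ vertices, it can be approximated within $2^{-t}$ in time polynomial in $n$ and $t$ [18, Sections 3 and 4]. By definition, it cannot decrease along homomorphisms.

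**Theorem 17.** *The clique–colouring problem can be solved in PTime. If $\Sigma,q$ of width $w\ge2$ solve it and $m\ge\max\{100,4w\}$, then every universal model of $\Sigma$ and $\Phi_m[m]$ has at least $m^{\sqrt{m/w}/4}$ terms. This is $n^{\Omega(n^{1/4})}$ in the number $n=m^2+2$ of facts.*

Every terminating chase on $\Phi_m[m]$ is therefore superpolynomial, even with an optimal strategy and with core computation. In particular, no saturating tgd set of rank $0$ in the sense of [16] solves the problem.

If inequality is available, the problem becomes plain counting. Let $\mathcal D^{\ne}$ extend $\mathcal D$ with $\mathit{neq}(a,b)$ for all distinct constants $a,b$ of $\mathcal D$. A query is *expressed with inequality* if $\mathcal D^{\ne}$ replaces $\mathcal D$ in entailment and in universal models. Let $\mathsf{Count}$ contain the databases that have more than $\ell(\mathcal D)$ facts of a unary predicate $\mathit{item}$.

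**Theorem 18.** *$\mathsf{Count}$ is in PTime, is closed under injective homomorphisms, and can be expressed with inequality. When so expressed, it needs $n^{\Omega(\sqrt n)}$ terms.*

Hence tgds with inequality and polynomial universal models do not capture the monotone PTime queries.

For plain tgds, we would like a homomorphism-closed query that is defined on all inputs. For a real $\alpha\in[0,1)$, let

$$Q_\alpha=\{\mathcal D\mid \ell(\mathcal D)<\infty\text{ and }\chi_v(G_{\mathcal D})>\ell(\mathcal D)+\alpha\}.$$

Each $Q_\alpha$ is homomorphism-closed and solves the clique–colouring problem. The difficulty is that approximation does not decide it when $\chi_v$ is very close to the threshold. As in the rounding technique of Saks and Zhou [25], we shift the threshold away from all such values.

**Theorem 19.** *There are homomorphism-closed queries*

1. *in P/poly ∩ PSpace that need $n^{\Omega(n^{1/4})}$ terms, and*
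2. *in deterministic time $n^{O(\log^2 n)}$ that need $n^{\Omega(\log\log n)}$ terms.*

Both queries can be expressed by tgds with a terminating standard chase [4]. To reach uniform PTime, we use one of the following hypotheses.

- **(SDP)** Given a graph $G$ and an integer $\ell$, one can decide $\chi_v(G)\le\ell$ in PTime.
- **(TH)** For every $d$, there are $\delta\in(0,1]$ and a language $L\in\mathrm{DTime}(2^{O(r)})$ with the following property. Every algorithm with running time $2^{dr}$ and at most $2^{\delta r}$ bits of advice errs on $L$ at all sufficiently large input lengths $r$.

(SDP) holds if exact semidefinite feasibility is in PTime, and in particular if PTime = PSpace [5]. (TH) is a time hierarchy with advice, of a kind used in derandomisation [6].

**Theorem 20.** *If (SDP) or (TH) holds, then some homomorphism-closed query in PTime needs $n^{\Omega(n^{1/4})}$ terms.*

A tgd language with polynomial universal models that captured the homomorphism-closed PTime queries would thus refute (TH) and also separate PTime from PSpace.

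## 7 Conclusions and Outlook

We have shown that a tractable promise problem forces superpolynomial universal models on every tgd set that solves it. The obstacle lies in the result of the chase, so it cannot be removed by a better strategy, a more general termination criterion, or different tgds. It does not apply to procedures that avoid materialising a universal model, such as the space-bounded chase of [16].

Several questions remain. First, we did not obtain Theorem 20 without hypotheses. By Theorem 16, it would suffice to find any homomorphism-closed PTime query that rejects $\Phi_m[m]$ and accepts some $\Phi_m[M]$, for infinitely many $m$. Second, Theorem 17 and Example 4 place the smallest universal models for $\Phi_m[m]$ between $m^{\Omega(\sqrt m)}$ and $m^{O(m)}$. The linear bounds of Church and Ellenberg for FI-modules [7] suggest that Lemma 12 might need far fewer reference points. Third, our method requires full symmetry, and it would be interesting to find one that works for sparse databases.

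## References

1. M. Anderson, A. Dawar. On symmetric circuits and fixed-point logics. *Theory Comput. Syst.* 60, 2017.
2. L. Babai. Graph isomorphism in quasipolynomial time. arXiv:1512.03547v2; extended abstract in STOC 2016.
3. A. Blass, Y. Gurevich, S. Shelah. Choiceless polynomial time. *Ann. Pure Appl. Logic* 100, 1999.
4. C. Bourgaux, D. Carral, M. Krötzsch, S. Rudolph, M. Thomazo. Capturing homomorphism-closed decidable queries with existential rules. KR 2021.
5. J. Canny. Some algebraic and geometric computations in PSPACE. STOC 1988.
6. L. Chen, R. Tell. Simple and fast derandomization from very hard functions: eliminating randomness at almost no cost. STOC 2021.
7. T. Church, J. Ellenberg. Homology of FI-modules. *Geom. Topol.* 21, 2017.
8. A. Dawar, S. Kreutzer. On Datalog vs. LFP. ICALP 2008.
9. A. Dawar, G. Wilsenach. Symmetric arithmetic circuits. ICALP 2020.
10. T. de Piro, B. Kim, J. Millar. Constructing the hyperdefinable group from the group configuration. *J. Math. Logic* 6, 2006.
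11. A. Deutsch, A. Nash, J. Remmel. The chase revisited. PODS 2008.
12. J. Dixon, B. Mortimer. *Permutation Groups.* Springer, 1996.
13. R. Fagin, P. Kolaitis, R. Miller, L. Popa. Data exchange: semantics and query answering. *Theor. Comput. Sci.* 336, 2005.
14. R. Fagin, P. Kolaitis, L. Popa. Data exchange: getting to the core. *ACM Trans. Database Syst.* 30, 2005.
15. R. Guralnick, M. Liebeck. Permutation representations of nonsplit extensions involving alternating groups. *Israel J. Math.* 229, 2019.
16. P. Hanisch, M. Krötzsch. Chase termination beyond polynomial time. PODS 2024; arXiv:2403.16712.
17. E. Hrushovski. Groupoids, imaginaries and internal covers. *Turkish J. Math.* 36, 2012.
18. D. Karger, R. Motwani, M. Sudan. Approximate graph coloring by semidefinite programming. *J. ACM* 45, 1998.
19. M. Krötzsch, M. Marx, S. Rudolph. The power of the terminating chase. ICDT 2019.
20. M. Lichter, P. Schweitzer. Choiceless polynomial time with witnessed symmetric choice. LICS 2022.
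21. L. Lovász. On the Shannon capacity of a graph. *IEEE Trans. Inf. Theory* 25, 1979.
22. M. Grötschel, L. Lovász, A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica* 1, 1981.
23. R. Nagpal. FI-modules and the cohomology of modular representations of symmetric groups. PhD thesis, University of Wisconsin–Madison, 2015.
24. OpenAI. Choiceless polynomial time with counting does not capture polynomial time. Preprint, github.com/openai/math, 2026.
25. M. Saks, S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *J. Comput. Syst. Sci.* 58, 1999.
26. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Dokl. Akad. Nauk SSSR* 281, 1985.
27. S. Rudolph, M. Thomazo. Characterization of the expressivity of existential rule queries. IJCAI 2015.
28. S. Rudolph, M. Thomazo. Expressivity of Datalog variants – completing the picture. IJCAI 2016.
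29. É. Tardos. The gap between monotone and non-monotone circuit complexity is exponential. *Combinatorica* 8, 1988.
30. H. Zhang, Y. Zhang, J.-H. You. Existential rule languages with finite chase: complexity and expressiveness. AAAI 2015.

## A Proofs for Section 3

**Proof of Lemma 6.** Let $\mathcal W$ be a universal model with the least number of terms. It contains all numbers in $[m]$. It contains no others, since it maps into the chase.

Every homomorphism $h:\mathcal W\to\mathcal W$ that fixes the constants is bijective on terms. Otherwise, some power $e$ of $h$ is idempotent and not surjective. Then $e(\mathcal W)\subseteq\mathcal W$ contains $\Phi[m]$. It also satisfies $\Sigma$: a match in $e(\mathcal W)$ is satisfied in $\mathcal W$, and applying $e$ fixes the match and moves its witnesses into $e(\mathcal W)$. So $e(\mathcal W)$ is a universal model with fewer terms, a contradiction.

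Now let $\pi$ be a permutation of $[m]$, extended by the identity on all other terms. Since $\Phi[m]$ is invariant under $\pi$ and $\Sigma$ contains no numbers, $\pi^{-1}(\mathcal W)$ is a model. Universality gives a homomorphism $g:\mathcal W\to\pi^{-1}(\mathcal W)$ that fixes the constants. The map $\gamma=\pi\circ g$ satisfies $\gamma(\mathcal W)\subseteq\mathcal W$ and agrees with $\pi$ on constants. Some power of $\gamma$ fixes all constants, so $\gamma$ is bijective. As $\mathcal W$ is finite, $\gamma(\mathcal W)=\mathcal W$. ∎

**Proof of Lemma 8.** Restriction to $[m]$ is a surjective homomorphism $\Gamma\to\mathrm{Sym}([m])$. Let $H_u$ be the image of $\Gamma_u$. Its index is at most $[\Gamma:\Gamma_u]\le|\mathcal W|<\binom m{c+1}$, and $c+1\le m/4$. By Fact 1, $H_u\supseteq\mathrm{Alt}([m]\setminus X)$ for some $X$ with $|X|\le c$.

If $X$ and $Y$ are two such sets, their complements have at least three elements each and intersect. The two alternating groups then generate $\mathrm{Alt}([m]\setminus(X\cap Y))$. Hence there is a least such set.

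Equivariance follows from $\Gamma_{\gamma u}=\gamma\Gamma_u\gamma^{-1}$. Finally, $H_i=\mathrm{Sym}([m]\setminus\{i\})$ for a number $i$, and $H_a=\mathrm{Sym}([m])$ for any other constant $a$. ∎

**Proof of Lemma 9.** Let $A=[m]\setminus Z$, and let $G$ be the group of symmetries that fix each number in $Z$. Restriction gives a surjection $\varphi:G\to\mathrm{Sym}(A)$.

If $\mathrm{supp}(u)\subseteq Z$, then each element of $\mathrm{Alt}(A)$ extends to a symmetry that fixes $u$ and lies in $G$. So $u$ is unaffected. Using $c\le\sqrt m/2$ and $m\ge100$, we have

$$2+\log_2|\mathcal W|<2+(\sqrt m/2+1)\log_2m<m/2\le|A|,$$

and also $|A|>8$. By Fact 2, each element of $\mathrm{Alt}(A)$ extends to a symmetry that fixes all terms with support in $Z$. Since $|B|\le k\le m/4\le|A|-2$, every injection $B\to A$ extends to an element of $\mathrm{Alt}(A)$. ∎

## B Proofs for Section 4

**Proof of Lemma 12.** We use induction on $j$. For $j=0$, the only fibre is $F_0(\emptyset)$, the set of terms with support in $\Omega_0$. Let $\lambda$ be the identity. Lemma 9 with $Z=\Omega_0$ provides all transports.

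Now let $j\ge1$, and let $\lambda$ be a coherent naming of level $j-1$. We call its transports *old*. For each $X\subseteq O$ with $|X|=j$, choose an old transport $\gamma_X$ from $X$ to $[j]$. Define

$$
\lambda'(u)=\begin{cases}\lambda(u)&\text{if }u\in F_j(Y)\text{ with }|Y|<j,\\ \gamma_X(u)&\text{if }u\in F_j(X)\text{ with }|X|=j.\end{cases}
$$

The first case is defined because $F_j(Y)\subseteq F_{j-1}(Y)$. The function $\lambda'$ is injective on each fibre, so it is a naming of level $j$.

To show coherence, let $S,S'\subseteq O$ have equal size, and let $\gamma$ be an old transport from $S$ to $S'$. For each $X\subseteq S$ with $|X|=j$, consider

$$\kappa_X=\gamma^{-1}\,\gamma_{\gamma X}^{-1}\,\gamma_X .$$

This is an old transport from $X$ to $X$. It therefore fixes each number in $X\cup\Omega_{j-1}$ and each term in $T_{j-1}(X)$, and it maps $F_j(X)$ onto itself.

By Lemma 9 with $Z=X\cup\Omega_j$, there is a symmetry $h_X$ that fixes all terms with support in $X\cup\Omega_j$ and maps $O\setminus X$ into $\Omega_{j-1}\setminus\Omega_j$. Put $\kappa'_X=h_X^{-1}\kappa_Xh_X$. This symmetry has three properties.

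(a) *It fixes each number in $O\cup\Omega_j$.* Indeed, $h_X$ maps these numbers into $X\cup\Omega_{j-1}$, where $\kappa_X$ is the identity.

(b) *It agrees with $\kappa_X$ on $F_j(X)$.* Indeed, $h_X$ fixes this fibre pointwise, and $\kappa_X$ maps it onto itself.

(c) *It fixes each $u\in F_j(Y)$ with $Y\ne X$ and $|Y|\le j$.* Here $X\cap Y$ is a proper subset of $X$. By Lemma 8,

$$X\cap Y\subseteq\mathrm{supp}(h_Xu)\subseteq(X\cap Y)\cup\Omega_{j-1}.$$

So $h_Xu\in F_{j-1}(X\cap Y)\subseteq T_{j-1}(X)$, and $\kappa_X$ fixes $h_Xu$.

Let $\gamma'=\gamma\prod_X\kappa'_X$, where the product ranges over all $X\subseteq S$ with $|X|=j$, in any order. By (a), $\gamma'$ fixes $\Omega_j$ and maps $S$ onto $S'$ in increasing order.

If $u\in F_j(Y)$ with $Y\subseteq S$ and $|Y|<j$, then $\gamma'u=\gamma u$ by (c), so its name is preserved. If $u\in F_j(X)$ with $X\subseteq S$ and $|X|=j$, then (b) and (c) give

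$$\gamma'u=\gamma\kappa_Xu=\gamma_{\gamma X}^{-1}\gamma_Xu\in F_j(\gamma X).$$

Hence $\lambda'(\gamma'u)=\gamma_Xu=\lambda'(u)$. Thus $\gamma'$ is a transport from $S$ to $S'$ for $\lambda'$. ∎

## C Proofs for Section 5

**Proof of Lemma 14.** The map $\pi_S$ is well defined, since transports from $[|X|]$ to $\mathrm{rk}_S(X)$ exist and agree on $F([|X|])$. For each $X\subseteq S$ with $|X|\le c$, it maps the terms $\langle X,u\rangle$ bijectively onto $F(\mathrm{rk}_S(X))$. These fibres partition $T([|S|])$. A transport from $\{1\}$ to $\{\mathrm{rk}_S(i)\}$ maps $1$ to $\mathrm{rk}_S(i)$, and all transports fix the constants that are not numbers.

Let $S_0\subseteq S$, and let $\tau$ be a transport from $[|S_0|]$ to $\mathrm{rk}_S(S_0)$. For $X\subseteq S_0$, it restricts to a transport from $\mathrm{rk}_{S_0}(X)$ to $\mathrm{rk}_S(X)$. Since transports compose,

$$\pi_S=\tau\circ\pi_{S_0}\quad\text{on the terms over }S_0.\tag{$*$}$$

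For an atom $\alpha$, let $S_0$ be the least set over which its terms lie. As $\tau$ is a symmetry, $(*)$ shows that $\pi_S(\alpha)\in\mathcal W$ is equivalent to $\pi_{S_0}(\alpha)\in\mathcal W$ for every $S\supseteq S_0$ with $|S|\le k$. This proves the last claim. ∎

**Proof of Lemma 15.** *Database.* A fact $\alpha\in\Phi[M]$ uses a set $S$ of at most $w\le k$ numbers. Then $\pi_S(\alpha)\in\Phi[m]\subseteq\mathcal W$, so $\alpha\in\mathcal W^\infty$.

*Tgds.* Consider a tgd with $b$ universal and $e$ existential variables, so $b+e\le w$. Let $\sigma$ be a match in $\mathcal W^\infty$. Its terms lie over a set $S$ of size $s\le bc$. By Lemma 14, $\pi_S\circ\sigma$ is a match in $\mathcal W$, and it is satisfied there by some witnesses $u_1,\dots,u_e$.

Let $B=\bigcup_i\mathrm{supp}(u_i)\setminus[s]$. Then $s+|B|\le wc=k$. By Lemma 9 with $Z=[s]$, some symmetry $\gamma$ fixes $T([s])$ pointwise and maps $B$ onto $\{s+1,\dots,s+|B|\}$. The terms $\gamma u_1,\dots,\gamma u_e$ are witnesses for the same match, and they lie in $T([s+|B|])$.

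Extend $S$ to $S'$ by adding $|B|$ numbers that are larger than all elements of $S$. Then $\mathrm{rk}_{S'}(S)=[s]$, so $\pi_{S'}$ extends $\pi_S$ by $(*)$. By Lemma 14, the terms $\pi_{S'}^{-1}(\gamma u_i)$ are witnesses for $\sigma$ in $\mathcal W^\infty$.

*Query.* The terms of a match of $q$ in $\mathcal W^\infty$ lie over a set $S$ with $|S|\le wc=k$. Applying $\pi_S$ would give a match in $\mathcal W$. ∎

**Proof of Theorem 16.** Suppose that some universal model has fewer than $\binom m{c+1}$ terms. By Lemma 6, there is a symmetric one, $\mathcal W$, within this bound. Since $\Sigma,\Phi[m]\not\models q$, we have $\mathcal W\not\models q$. Lemma 15 then gives $\Sigma,\Phi[M]\not\models q$ for all $M$, a contradiction.

Finally, $\sqrt{m/w}/2<c+1\le\sqrt m$, and hence

$$\binom m{c+1}\ge\Big(\frac m{c+1}\Big)^{c+1}\ge m^{(c+1)/2}\ge m^{\sqrt{m/w}/4}.\qquad∎$$

## D Proofs for Section 6

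**Proof of Theorem 17.** On the two kinds of inputs, $\chi_v(G_{\mathcal D})$ is at least $\ell(\mathcal D)+1$ or at most $\ell(\mathcal D)$, respectively. An approximation within $1/4$ tells them apart in polynomial time [18, 22].

Any solution must reject $\Phi_m[m]$ and accept $\Phi_m[m+1]$, so Theorem 16 applies. The database $\Phi_m[m]$ has $m(m-1)+m+2$ facts. ∎

**Proof of Theorem 18.** Membership in PTime is clear. An injective homomorphism cannot decrease the number of items or increase $\ell$. To express the query, extend Example 4 with $\mathit{item}(x)\to\mathit{cand}(x,\emptyset)$ and $\mathit{item}(x)\wedge\mathit{item}(y)\wedge\mathit{neq}(x,y)\to\mathit{edge}(x,y)$.

For the lower bound, consider the pattern

$$\Psi_m=\mathcal P_m^{\ne}\cup\{\mathit{item}(x),\mathit{neq}(x,y)\}\cup\{\mathit{neq}(x,a_i),\mathit{neq}(a_i,x)\mid0\le i\le m\}.$$

Then $\Psi_m[M]=\mathcal D_M^{\ne}$ for $\mathcal D_M=\mathcal P_m\cup\{\mathit{item}(i)\mid i\in[M]\}$. We have $\mathcal D_m\notin\mathsf{Count}$ and $\mathcal D_{m+1}\in\mathsf{Count}$, and $\mathcal D_m$ has $2m+2$ facts. The claim follows from Theorem 16. ∎

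**Proof of Theorem 19.** *Item 1.* A homomorphism cannot decrease $\chi_v(G_{\mathcal D})$ or increase $\ell(\mathcal D)$, so each $Q_\alpha$ is homomorphism-closed. By Theorem 17, each needs $n^{\Omega(n^{1/4})}$ terms.

Call $\alpha$ *$b$-safe* if, for all sufficiently large $n$, all loop-free graphs $G$ on $[n]$, and all integers $j$,

$$|\chi_v(G)-j-\alpha|>2^{-n^b}.$$

For such $\alpha$, we can decide $Q_\alpha$ in polynomial time when given an approximation of $\alpha$ within $2^{-n^b-2}$, where $n$ is the number of vertices. Inputs with a loop, without edges, or with $\ell(\mathcal D)>n$ are trivial, and the finitely many remaining cases with small $n$ can be tabulated. Otherwise, we approximate $\chi_v(G_{\mathcal D})$ to the same precision and compare.

We construct a $3$-safe $\alpha$ from nested closed intervals $I_n$ of length $\varepsilon_n=2^{-n^3}$, starting with $I_1=[1/4,3/4]$. For $n\ge2$, split $I_{n-1}$ into pieces of length $\varepsilon_n$. There are $2^{3n^2-3n+1}\ge2^{n^2+3}$ of them.

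For each loop-free graph $G$ on $[n]$, compute an approximation $\tilde\chi$ of $\chi_v(G)$ within $\varepsilon_n$. Discard the pieces that come within $2\varepsilon_n$ of $\tilde\chi-j$ for an integer $j$. Each of the $2^{n(n-1)/2}$ graphs discards at most six pieces, so some piece remains. Let $I_n$ be the first one.

The common point $\alpha$ of all $I_n$ is $3$-safe. The interval $I_n$ has a description of polynomial length and is computable in space polynomial in $n$. Hence $Q_\alpha$ is in P/poly and in PSpace.

*Item 2.* Let $f(\ell)=\lceil\log_2(\ell+1)\rceil^2$. Accept $\mathcal D$ if $\ell(\mathcal D)$ is finite and $G_{\mathcal D}$ has a loop or a clique with more than $f(\ell(\mathcal D))$ vertices. As $f$ is non-decreasing, this query is homomorphism-closed. Exhaustive search decides it in time $n^{O(\log^2n)}$.

For $\ell=2^r-1$ and $m=r^2$, the query rejects $\Phi_\ell[m]$ and accepts $\Phi_\ell[m+1]$. The database $\Phi_\ell[m]$ has $n=\Theta(2^r)$ facts. For large $r$, Theorem 16 yields at least $r^{r/(2\sqrt w)}=n^{\Omega(\log\log n)}$ terms. ∎

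**Proof of Theorem 20.** Under (SDP), $Q_0$ is in PTime. Under (TH), it suffices to find a $b$-safe $\alpha$, for some $b$, whose first $N$ digits can be computed in time polynomial in $N$.

Choose $d_0\ge1$ such that $\chi_v$ can be approximated within $2^{-t}$ in time $(n+t)^{d_0}$. Take $\delta$ and $L$ from (TH) for $d=d_0+2$. List the binary strings in length-lexicographic order. Let $L_i=1$ if the $i$th string is in $L$, and $L_i=0$ otherwise. Put

$$\alpha=\sum_{i\ge1}(1+L_i)\,4^{-i}.$$

Since $L\in\mathrm{DTime}(2^{O(r)})$, the first $N$ digits of $\alpha$ in base four are computable in time polynomial in $N$. All digits are $1$ or $2$, so every real within $4^{-(N+1)}$ of $\alpha$ has the same first $N$ digits.

Let $b=\lceil3/\delta\rceil+1$, and suppose that $\alpha$ is not $b$-safe. Then, for infinitely many $n$, there are a graph $G$ on $[n]$ and an integer $j$ with $|\chi_v(G)-j-\alpha|\le2^{-n^b}$. For such $n$, put $r=\lceil(3/\delta)\log_2n\rceil$ and $N=2^{r+1}$. Then $N\le4n^{3/\delta}$, so $2^{-n^b}\le4^{-(N+2)}$ when $n$ is large.

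We decide $L$ on inputs of length $r$ using $G$ as advice, which takes $n^2\le2^{\delta r}$ bits. Approximate $\chi_v(G)$ within $4^{-(N+2)}$. The fractional part of the result is within $4^{-(N+1)}$ of $\alpha$, so it reveals $L_1,\dots,L_N$. These bits cover all strings of length $r$.

Since $n\le2^r$, the approximation takes time at most $(n+2N+4)^{d_0}\le2^{(r+3)d_0}$. The whole computation therefore takes time at most $2^{dr}$ for large $r$. This algorithm is correct at infinitely many input lengths, contradicting (TH). ∎
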